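# The Size of Zero Regions in Varying Coefficient Models: Minimax Exponents and a Kink-Correction Approach

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** A soft-thresholded varying coefficient can vanish on part of a population. We study how accurately the size of that part can be estimated. We assume a known covariate distribution, errors restricted only by a zero conditional mean and a tail bound, and a latent function of $d$ effect modifiers that has Hölder smoothness $m\ge2$ and crosses the threshold transversally. We determine the minimax exponent for all such $m$ and $d$. For $m=2$ it is $2/5$ when $d\le6$ and $6(d+3)/\{(d+4)(d+8)\}$ when $d\ge7$. For $m=2$ and $d\ge8$, the resulting rate is polynomially faster than any rate attainable for the same boundary without thresholding. The gain comes from the kink that thresholding creates. Root-$n$ estimation is impossible in the minimax sense, even for a single turning point. Under a nondegeneracy condition, we obtain normal confidence intervals when $d<4m-1-2/m$.

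**KEY WORDS:** Higher-order estimation; Minimax rate; Soft-thresholding; Turning point; Varying coefficient with zero regions.

## 1 Introduction

Opioids are prescribed for pain, so patients whose dose is unrelated to their pain are a clinical concern. Yang et al. (2023) looked for such patients by letting covariate effects vary with body mass index and vanish over part of its range. A health system would next ask how many patients fall in such a region. It would also want to describe them by several characteristics at once.

Let $Y$ be the response, $\mathbf X=(X_1,\dots,X_p)^T$ the covariates, and $W\in\mathbb D=[0,1]^d$ the effect modifiers. The varying coefficient model (Hastie and Tibshirani, 1993) is
$$Y=\sum_{k=1}^pX_k\beta_k(W)+\epsilon .\tag{1}$$
Following Kang et al. (2018) and Yang et al. (2023), we model the coefficient of interest, $\beta=\beta_j$, as
$$\beta=\zeta(\theta,\alpha)=\operatorname{sign}(\theta)(|\theta|-\alpha)_+,$$
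where $\theta$ is smooth and $\alpha>0$. The proportion of a target population with density $f$ in which $X_j$ has no effect is
$$\pi=\int f(w)\,\mathcal I\{\beta(w)=0\}\,dw .$$
When $d=1$, $\pi$ is determined by the endpoints of the zero region, called turning points. Yang et al. (2023) used the bootstrap for these points and left open whether they obey a root-$n$ normal theory.

The closest work concerns level sets of functions that are smooth across the boundary. Qiao (2021) estimated surface integrals over such sets. Chen and Gao (2026) proved the lower bound $n^{-m/(2m+1)}$ for their probability content and attained it under further smoothness requirements. Chen et al. (2025) and Munch and Gerds (2026) considered treatment effects. These analyses do not cover $\pi$, because $\beta$ is not differentiable on the boundary and $\beta(W)$ has an atom at zero. Li and Zhang (2026) developed randomization inference for zero-effect regions without smoothness. There is also theory for locating a kink in one dimension (Goldenshluger et al., 2006; Wishart and Kulik, 2010), and for image domains bounded by a jump (Korostelev and Tsybakov, 1993).

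We make three contributions, all for a known design, conditionally centered errors and a transversal latent function with $m\ge2$. First, we find the minimax exponent for $\pi$ in every dimension. Second, we show that thresholding can make the problem polynomially easier, although it erases the latent function on one side of the boundary. Finally, we answer the root-$n$ question negatively, in the minimax sense, and give normal intervals when $d<4m-1-2/m$ and the variance does not degenerate. Our univariate rate is the one familiar from kink estimation.

We borrow multilinear estimation with truncation across scales from Bickel and Ritov (1988), Kerkyacharian and Picard (1996) and Robins et al. (2008). Mixture lower bounds follow Birgé and Massart (1995) and Robins et al. (2009). The use of second moments to learn a profile under unknown shifts is related to multireference alignment (Abbe et al., 2019). The new ingredients are the kink correction and the two mixture constructions for thresholded functions.

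## 2 Method

### 2.1 Varying coefficient models with zero regions

We observe $n$ independent copies of $(Y,\mathbf X,W)$. The known density $f$ is infinitely differentiable, with compact support in the interior of $\mathbb D$. The $C^m$ norm bounds all derivatives of order less than $m$, together with the Hölder seminorm of exponent $m-\lceil m\rceil+1$ of the highest ones.

**(C1)** The law of $(\mathbf X,W)$ is known. The density $q$ of $W$ satisfies $B^{-1}\le q\le B$, and $|X_j|\le B$. The matrix $\Sigma(W)=E(\mathbf X\mathbf X^T\mid W)$ is invertible, and the $j$th entry $\tilde X$ of $\Sigma(W)^{-1}\mathbf X$ satisfies $|\tilde X|\le B$.

**(C2)** $E(\epsilon\mid\mathbf X,W)=0$ and $E\{\exp(|Y|/M)\mid W\}\le2$.

**(C3)** $\|\theta\|_{C^m(\mathbb R^d)}\le L$ with $m\ge2$. Moreover, $|\nabla\theta(w)|\ge c_0$ whenever $w\in\mathbb D$ and $\big||\theta(w)|-\alpha\big|<c_0$.

The constants are fixed, with $c_0\le\min(\alpha,1)/2$, $L$ large enough given $(\alpha,m,d)$, and $M$ large enough given $(B,L)$. Nothing else is required of $p$ or of the other coefficients. We write $\lesssim$ for inequalities up to constants that do not depend on $n$ or on the law. A kernel has *order $m$* if it integrates to one and annihilates monomials of degrees $1,\dots,\lceil m\rceil-1$.

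Put $Z_i=\tilde X_iY_i/q(W_i)$. We split the sample into a fixed number of parts of size $n_0\asymp n$. On each part, $\hat I(k)=n_0^{-1}\sum_ik(W_i)Z_i$ satisfies
$$E\hat I(k)=\int k\beta,\qquad \operatorname{var}\hat I(k)\lesssim\|k\|_2^2/n.\tag{2}$$
A multilinear form in $\beta$ is estimated without bias by using a different part for each argument.

### 2.2 Pilot estimation and local coordinates

Let
$$h=(\log n/n)^{1/(2m+d)},\qquad\delta=h^m,\qquad\gamma=h^{m-1}.$$
For each grid cube $Q\subset\mathbb D$ of side $h$ and center $w_Q$, consider the kernels $k=h^{-d}P\{(w-w_Q)/h\}\mathcal I_Q$, where $P$ is a monomial of degree less than $m$. Using the first part of the sample, choose $\bar\theta$ satisfying (C3) such that
$$\Big|\hat I(k)-\int k\,\zeta(\bar\theta,\alpha)\Big|\le2C_0\delta$$
for all these kernels, where $C_0$ is a large constant. The choice is made from a countable dense subset, and is arbitrary if there is no solution. The pilot $\theta_0$ is $\bar\theta$ smoothed at bandwidth $h$ by a smooth, compactly supported kernel of order $m$. Its error is $O(\delta)$ wherever it matters (Lemma 1 in the Web Appendix).

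We have $\pi=1-V_+-V_-$, where $V_\pm=\int f\,\mathcal I(\pm\theta>\alpha)$. By symmetry it suffices to treat $V_+$. Use a fixed smooth partition of unity to split $f$ into pieces supported in small cubes.

If $|\theta_0-\alpha|>h$ throughout a cube, the pilot gives its contribution exactly. Otherwise one partial derivative of $\theta_0$, say the last, is bounded away from zero on a fixed multiple of the cube. There we take $x=(w_1,\dots,w_{d-1})$ and $u=\theta_0(w)-\alpha$ as coordinates. We absorb the Jacobian into the piece of $f$, and still call it $f$. Property (2) continues to hold given the pilot. With $g=\theta-\theta_0$, we have $\beta=(u+g)_+$, and the contribution of the cube is
$$V=\int F\{x,\tau(x)\}\,dx,\qquad F(x,u)=\int_u^\infty f(x,v)\,dv,$$
where $\tau(x)$ is the root of $u+g(x,u)$. When $d=1$, the variable $x$ is absent.

### 2.3 Polynomial approximation

Let $K$ be a smooth kernel of order $m$ supported in $\{|y|\le1,\ 1\le v\le2\}$, and let
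$$K_tg(x,u)=\int K(y,v)\,g(x+ty,u+tv)\,dy\,dv.$$
The kernel looks into the nonzero region. Since $|\nabla\tau|\lesssim\gamma\to0$,
$$K_t\beta(x,u)=u+K_tg(x,u)\quad\text{whenever }u\ge\tau(x)-t/2.\tag{3}$$

Fix a small $\nu>0$, and take $R\asymp h^{m-\nu}$ with $h/R$ a power of two. Write $K_Rg=\sum_tg_t$, where $g_h=K_hg$ and $g_t=(K_t-K_{2t})g$ for $t=R,2R,\dots,h/2$. By (3), each $\partial_u^ig_t(x,0)$ is a linear functional of $\beta$, up to a known constant.

Let $\tau_R(x)$ be the root of $u+K_Rg(x,u)$, and let $V_R=\int F\{x,\tau_R(x)\}\,dx$. For a large fixed $N$, Lagrange's inversion formula gives
$$V_R=\int F(x,0)\,dx+\sum_{k=1}^N\ \sum_{t_1,\dots,t_k}L_k(g_{t_1},\dots,g_{t_k})+O(n^{-1}),\tag{4}$$
$$L_k(g_1,\dots,g_k)=\frac{(-1)^{k-1}}{k!}\int\partial_u^{k-1}(fg_1\cdots g_k)(x,0)\,dx .$$

### 2.4 Kink correction

The error $V-V_R$ can be as large as $R^m\approx\delta^m$. It comes from features of $\theta$ that are narrower than the uncertainty $\delta$ in the position of the boundary. Thresholding marks that position, because
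$$\partial_u^2\beta(x,du)=s(x)\,\mathrm{Dirac}_{\tau(x)}(du)+\partial_u^2g\;\mathcal I\{u>\tau(x)\}\,du,\tag{5}$$
where $s(x)=1+\partial_ug\{x,\tau(x)\}$. Integrating a filtered copy of $\beta$ against (5) reads off the narrow features at the boundary without locating it.

Let $\chi$ be a smooth cutoff supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. Let $S_\ell$ denote smoothing in $x$ at bandwidth $\ell$, by a smooth kernel of order $m$ supported in the unit ball. For $r\le R$, put $\ell=rh/R$ and
$$T_r(A)=\iint A(x)\,\chi(u/R)\,\{(K_r-K_R)\beta\}(x,u)\,\{S_\ell\partial_u^2\beta\}(x,du)\,dx.\tag{6}$$
After two integrations by parts, this is a bilinear form in $\beta$ with a square-integrable kernel. Denote its unbiased estimator by $\hat T_r(A)$.

### 2.5 Estimation and hyperparameter specifications

Define
$$\eta=\frac{(d+1-2m^2)_+}{d+2m+4}\in[0,1),\qquad r_*=h^{m+\eta},\qquad r_t=r_*t^{-(m-1)/m},\qquad b=n^{-1/(2m+1)},$$
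and take $\nu<(1-\eta)/3$. The estimator of $V$ is $\int F(x,0)\,dx$ plus the following terms.

- **Linear term.** The unbiased estimator of $L_1(K_{\max(b,R)}g)$.
- **Higher-order terms.** The unbiased estimators of those terms of (4) with $k\ge2$ whose scales, sorted as $t_1\le\dots\le t_k$, satisfy
$$h^{2m+d}\,t_1^{-2m-1}\prod_{i\ge2}(h/t_i)^{2m+d}\le1.\tag{7}$$
- **Kink correction,** used only if $\eta>0$. This is
$$\hat T_{r_*}(f_0)-2\sum_{t:\,r_t<R}\hat T_{r_t}(f_0\hat a_t),$$
where $f_0=f(\cdot,0)$, and $\hat a_t$ estimates $a_t=\partial_ug_t(\cdot,0)$ from a separate part of the sample.

Summing over cubes and signs, subtracting from one and truncating to $[0,1]$ gives $\hat\pi$.

## 3 Inference

### 3.1 Asymptotic properties

Let $\mathcal R_n$ be the minimax value of $E|\tilde\pi-\pi|$ over all estimators $\tilde\pi$ and all laws satisfying (C1)–(C3) with the given design. Put
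$$e_1=\frac m{2m+1},\qquad e_2=\frac{4m-2}{4m+d+1},\qquad e_3=\frac{m(m+\eta)}{2m+d},\qquad e=\min(e_1,e_2,e_3).$$

**THEOREM 1 (Minimax exponent):** *Under Conditions (C1)–(C3), for every $m\ge2$ and $d\ge1$,*
$$\mathcal R_n=n^{-e+o(1)}.$$
*The estimator $\hat\pi$ has risk $O(n^{-e+C\nu})$, where $C$ depends only on $(m,d)$. If $d<4m-1-2/m$, then $\mathcal R_n\asymp n^{-m/(2m+1)}$, and $\hat\pi$ attains this order for small $\nu$.*

The three exponents correspond to three obstacles. A uniform displacement of the boundary gives $e_1$. Correlation between local displacements and local slopes gives $e_2$. A thin layer attached to a randomly tilted boundary gives $e_3$. Each can be the smallest: for $m=4$, $e=e_1$ if $d\le14$ and $e=e_2$ otherwise, while for $m=2$, $e=e_3$ whenever $d\ge7$.

### 3.2 Confidence intervals

We add a nondegeneracy condition, with a constant $c_1>0$.

**(C4)** $\operatorname{var}(Y\mid\mathbf X,W)\ge c_1$, and the surface integral of the target density over $\{|\theta|=\alpha\}$ is at least $c_1$.

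Compute all linear terms from the same part of the sample, and write their sum as $\hat I(k_n)$. Let $\hat\sigma^2$ be the sample variance of the $k_n(W_i)Z_i$, divided by $n_0$.

**THEOREM 2:** *Suppose $d<4m-1-2/m$ and $\nu$ is small. Replace $b$ by $b/\log n$ and omit the truncation of $\hat\pi$. Uniformly over laws satisfying (C1)–(C4), $(\hat\pi-\pi)/\hat\sigma$ converges in distribution to $N(0,1)$, and $\hat\sigma$ is of order $n^{-m/(2m+1)}(\log n)^{1/2}$ in probability.*

The usual normal interval is therefore uniformly valid, and its length is within a logarithmic factor of the minimax risk. The theorem covers $d\le5$ when $m=2$, and $d\le14$ when $m=4$.

**COROLLARY 1 (Turning points):** *Let $d=1$ and assume (C1)–(C3). Suppose a known interior interval contains exactly one turning point, which lies in its middle half and has the zero region on its left. The minimax risk for this point is of order $n^{-m/(2m+1)}$. The lower bound holds even with independent $N(0,1)$ errors. If $\operatorname{var}(Y\mid\mathbf X,W)\ge c_1$, the point has a studentized estimator that is asymptotically standard normal.*

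## 4 Comparison with Zero Crossings

Suppose instead that there is no thresholding, so that $\beta=\theta$ and (C3) holds with $\alpha=0$ and $c_0\le1/2$. Let $\mathcal R_n^0$ be the minimax risk for $\int f\,\mathcal I(\beta>0)$.

**THEOREM 3 (Thresholding helps):** *Under Conditions (C1)–(C3), $\mathcal R_n^0\ge n^{-m^2/(2m+d)-o(1)}$. Consequently, $\mathcal R_n/\mathcal R_n^0=O(n^{-c})$ for some $c>0$ whenever*
$$d>2m^2-1\quad\text{and}\quad d(4m-2-m^2)>m(4m^2-7m+4).$$
*These inequalities hold for $m=2$ and every $d\ge8$, and for each $2\le m<2+\sqrt2$ when $d$ is large.*

This does not contradict the data-processing inequality, since the threshold is applied before the noise is added.

**Table 1:** Exponents for $m=2$. Larger values mean faster rates.

| $d$ | 1–6 | 7 | 8 | 12 | 20 | 50 |
|---|---|---|---|---|---|---|
| Zero region, exact exponent | 0.400 | 0.364 | 0.344 | 0.281 | 0.205 | 0.102 |
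| Zero crossing, at most | 0.400 | 0.364 | 0.333 | 0.250 | 0.167 | 0.074 |

## 5 Discussion

Under (C1)–(C3), the size of a zero region can be estimated at the univariate rate for a range of dimensions. Beyond that range, the kink can carry information that a smooth crossing lacks.

Several limits remain. We do not treat $m<2$ or an unknown design. When $d\ge4m-1-2/m$, we identify the exponent but not the subpolynomial factors. The lower bounds for $e_2$ and $e_3$, and that of Theorem 3, use error laws that vary with $(\mathbf X,W)$. With independent, identically distributed errors our upper bounds remain valid, but higher moments of $Y$ might improve on them. Finally, the estimator is a theoretical construction whose tuning uses the constants in (C1)–(C3), and we have not studied it numerically.

## Web Appendix

Throughout, $n$ is sufficiently large.

### S1 The pilot

**LEMMA 1:** *With probability at least $1-1/n$, we have $|\partial^k(\theta-\theta_0)|\lesssim h^{m-|k|}$ for $|k|<m$ at every point of a fixed neighborhood of the support of $f$ where $\max(\theta,\theta_0)\ge\alpha-2h$. The same holds for $-\theta$ and $-\theta_0$.*

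*Proof.* There are $O(h^{-d})$ pilot kernels, and $nh^d\delta^2=\log n$. By Bernstein's inequality, with probability at least $1-1/n$ all of them satisfy $|\hat I(k)-\int k\beta|\le C_0\delta$. Then $\bar\theta$ exists, and all the corresponding local moments of $\beta-\zeta(\bar\theta,\alpha)$ are $O(\delta)$. Both functions are Lipschitz, so they differ by $O(h)$ on every grid cube.

Suppose a cube $Q$ contains a point where $\theta$ or $\bar\theta$ exceeds $\alpha+C_1h$, with $C_1$ large. Then both exceed $\alpha$ on $Q$, so $\theta-\bar\theta$ has local moments $O(\delta)$. Its Taylor polynomial is within $O(\delta)$ of it and therefore also has local moments $O(\delta)$. Equivalence of norms on polynomials gives $|\partial^k(\theta-\bar\theta)|\lesssim h^{m-|k|}$ on any fixed multiple of $Q$.

By transversality, a point where $\max(\theta,\bar\theta)\ge\alpha-3h$ is within $O(h)$ of such a cube. Finally, $|\partial^k(\theta_0-\bar\theta)|\lesssim h^{m-|k|}$. ∎

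In S2–S4 we condition on a pilot in this event. Its complement adds at most $1/n$ to the risk.

The pilot has bounded $C^m$ norm, and $|\partial^k\theta_0|\lesssim h^{2-|k|}$ for $|k|\ge2$. Thus, in local coordinates, $f$ is bounded and Lipschitz, and $|\partial_u^if|\lesssim h^{-i}$. On $u\ge-h$, the function $g(h\,\cdot)/\delta$ has bounded $C^m$ norm. By the implicit function theorem, so does $\tau(h\,\cdot)/\delta$. Taylor's theorem gives
$$|\partial^k(K_tg-g)|\lesssim t^{m-|k|}\quad(|k|<m),\qquad|\partial^kg_t|\lesssim t^{m-|k|}\quad(\text{all }k).\tag{S1}$$
In particular, $|\tau|+|\tau_R|\lesssim\delta$ and $|V-V_R|\lesssim R^m$.

### S2 The polynomial terms

*Proof of (4).* Fix $x$. By (S1), $G(v)=K_Rg(x,Rv)/\delta$ has bounded derivatives of every order on $|v|\le1$. The same is true of $\{F(x,Rv)-F(x,0)\}/R$. The root of $v+\lambda G(v)$ is a smooth function of small $\lambda$, and it equals $\tau_R/R$ at $\lambda=\delta/R$.

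Lagrange's formula gives the Taylor coefficients in $\lambda$. These depend on only finitely many derivatives, so analyticity is not needed. The remainder after $N$ terms is $O\{(\delta/R)^{N+1}\}$, which is $O(1/n)$ for large $N$. ∎

**LEMMA 2:** *The retained terms estimate the sum of all terms of (4) with $k\ge2$, with mean absolute error $O\{n^{-e'}(\log n)^C\}$. Here $e'=e_2$ if $d\ge3m/(m-1)$. Otherwise $e'=m/(2m+d)+(m-1)/(2m+1)$, which exceeds $e_1$.*

*Proof.* By (2), (S1), Young's inequality and $n^{-1}\le h^{2m+d}$,
$$E|\partial_u^i\hat g_t(x,0)|^2\lesssim t^{2m-2i}(h/t)^{2m+d},\qquad\operatorname{var}\int A(x)\,\partial_u^i\hat g_t(x,0)\,dx\lesssim\frac{\|A\|_2^2}{nt^{1+2i}}.\tag{S2}$$
A term with scales $t_1\le\dots\le t_k$ has size $O(t_1^{1-k}\prod_it_i^m)$.

Write its estimation error as a telescoping sum. In the $l$th summand the first $l-1$ arguments are exact, the $l$th is $\hat g_{t_l}-g_{t_l}$, and the others are estimated. By independence and (S2), its second moment is at most a constant times the squared size bound times
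$$(nt_l^{2m+1})^{-1}\prod_{i>l}(h/t_i)^{2m+d}.$$
This factor is at most the left side of (7).

Put $t_1=h^{1+z}$ and $\prod_{i\ge2}(t_i/h)=h^{z'}$, so that $0\le z\le m-1$ and $0\le z'\le(k-1)z$. The size bound is $h^\sigma$ and the left side of (7) is $h^\Lambda$, where
$$\sigma=2m-1+(m-1)z+mz'+(k-2)(m-1-z),$$
$$\Lambda=d-1-(2m+1)z-(2m+d)z'.$$
Whether the term is kept or dropped, its error is $O(h^{\sigma+\Lambda_+/2})$. There are $O\{(\log n)^N\}$ terms. It therefore suffices to show that $\sigma+\lambda\Lambda\ge(2m+d)e'$ for some $\lambda\in[0,1/2]$.

*Case $d<3m/(m-1)$.* Take $\lambda=(m-1)/(2m+1)$, so that $\lambda(2m+d)\le m$. Then
$$\sigma+\lambda\Lambda\ge2m-1+\lambda(d-1)=(2m+d)e'.$$
Also $e'>e_1$, because $d<3m/(m-1)\le2m^2-m$.

*Case $d\ge3m/(m-1)$.* Let $z_0=(d-1)/(4m+d+1)<1$. Then $(2m+d)e_2=(2m-1)(1+z_0)$, and $\Lambda=0$ at $z=z'=z_0$. With $\lambda=m/(2m+d)$ and $c=m-1-\lambda(2m+1)\in[0,m-1]$,
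$$\sigma+\lambda\Lambda=(2m+d)e_2+c(z-z_0)+(k-2)(m-1-z).$$
This is enough if $z\ge z_0$. It is also enough if $z<z_0$ and $k\ge3$, since $c(z_0-z)\le(m-1)(1-z)\le m-1-z$.

In the remaining case, $k=2$ and $z'\le z<z_0$. Here $\sigma+\Lambda/2$ decreases in both $z$ and $z'$, so it is at least its value $(2m+d)e_2$ at $(z_0,z_0)$. ∎

### S3 The kink correction

Assume $\eta>0$, which forces $d\ge8$. The choice of $\nu$ gives $\gamma R\le r_*$ and $R^{m+1}\le r_*^m$. Put $G=g-K_Rg$ and
$$T(A)=\int A(x)\,s(x)\,G\{x,\tau(x)\}\,dx.$$

Let $a=\sum_ta_t=\partial_uK_Rg(\cdot,0)$. Subtracting the equations for $\tau$ and $\tau_R$ gives
$$(\tau_R-\tau)\{1+a+O(\delta)\}=G(x,\tau).$$
Moreover, $s=1+a+O(R)$ and $a^2\lesssim\gamma^2\le\delta$. Hence $\tau_R-\tau=s(1-2a)G(x,\tau)+O(R^{m+1})$. Since $f$ is Lipschitz,
$$V-V_R=T(f_0)-2\sum_tT(f_0a_t)+O(R^{m+1}).\tag{S3}$$

**LEMMA 3:** *Let $\gamma R\le r\le R$, and let $A$ be supported in the support of $f_0$. Then $T_r(A)=\int AB_r$ for a function $B_r$ with $|B_r|\lesssim R^m$. Moreover,*
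$$|T_r(A)-T(A)|\lesssim\|A\|_\infty(r^m+R^{m+1}),\qquad\operatorname{var}\hat T_r(A)\lesssim\|A\|_2^2\,v(r),$$
*where $v(r)=h^{4m+d+1}R^dr^{-d-4}$.*

*Proof. Bias.* The measure $S_\ell\partial_u^2\beta(x,du)$ is supported on $u\ge\tau(x)-C\gamma\ell$, and $\gamma\ell=r\delta/R=o(r)$. By (3), on this support $(K_r-K_R)\beta$ equals $G_r=(K_r-K_R)g$, which is $O(R^m)$. This bounds $B_r$.

Since $m\ge2$, the density in (5) is bounded, and it contributes $O(R^{m+1})$ to $B_r(x)$. The point mass contributes the kernel average, at bandwidth $\ell/h=r/R$ around $y=0$, of
$$y\mapsto s(x+hy)\,G_r\{x,\tau(x+hy)\}.$$
By (S1), $G_r(x,R\,\cdot)/R^m$ has bounded $C^m$ norm, as does $\tau(x+h\,\cdot)/R$. Hence so does their composition. Also, $\{s(x+h\,\cdot)-1\}/\gamma$ has bounded $C^{m-1}$ norm. The average therefore differs from the value at $y=0$ by at most a constant times
$$R^m\{(r/R)^m+\gamma(r/R)^{m-1}\}\lesssim r^m.$$
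Finally, $|G_r-G|\lesssim r^m$.

*Variance.* Let $\psi(y,v)$ be the convolution kernel of $K_r-K_R$. It satisfies
$$\int\|\partial_v^i\psi(y,\cdot)\|_2\,dy\lesssim r^{-i-1/2}.\tag{S4}$$
With $k_\ell$ the kernel of $S_\ell$, the bilinear form (6) has kernel
$$k(w_1,w_2)=\int A(x_1-y)\,k_\ell(x_2-x_1+y)\,\partial_{u_2}^2\{\chi(u_2/R)\,\psi(y,u_1-u_2)\}\,dy.$$
By Hoeffding's decomposition and (2),
$$\operatorname{var}\hat T_r(A)\lesssim n^{-1}(\|k_1\|_2^2+\|k_2\|_2^2)+n^{-2}\|k\|_2^2,$$
where $k_1$ and $k_2$ result from integrating $k$ against $\beta$ in its second and first argument, respectively. We bound the three norms by Minkowski's inequality and (S4).

- Directly, $\|k\|_2^2\lesssim\|A\|_2^2\,\ell^{1-d}Rr^{-5}$.
- The measure $\chi S_\ell\partial_u^2\beta(x,du)$ has bounded total variation for each $x$. Hence $\|k_1\|_2^2\lesssim\|A\|_2^2/r$.
- We have $k_2=S_\ell^*[A\,\partial_u^2\{\chi(K_r-K_R)\beta\}]$. On $|u|\le R$, the function $(K_r-K_R)\beta$ is $O(R)$ and its first $u$-derivative is $O(1)$. By (5), its second $u$-derivative has $L^2(du)$ norm $O(r^{-1/2})$. Hence $\|k_2\|_2^2\lesssim\|A\|_2^2/r$.

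Now $n^{-2}\ell^{1-d}Rr^{-5}\le v(r)$. Also $(nr)^{-1}\le v(r)$, because $r\le R$ and $R^3\le h^{2m+1}$. ∎

The definition of $\eta$ gives $v(r_*)\asymp r_*^{2m}h^{-d\nu}$. Thus $\hat T_{r_*}(f_0)$ estimates $T(f_0)$ with error $O(r_*^mh^{-d\nu/2})$.

Consider now the term $T(f_0a_t)$ of (S3), recalling that $|a_t|\lesssim t^{m-1}$. If $r_t\ge R$, it is dropped, and its size is at most a constant times $t^{m-1}R^m\le r_*^m$. Otherwise its bias is $O(t^{m-1}r_t^m+R^{m+1})=O(r_*^m)$.

For its variance, write $t=h^y$ with $1\le y\le m$. By (S2) and Lemma 3, the expected variance given $\hat a_t$ is at most a constant times
$$t^{2m-2}(h/t)^{2m+d}\,v(r_t)=v(r_*)\,h^{2m+d-y\{(d+4)/m-2\}}\le v(r_*).$$
The conditional mean is $\int f_0\hat a_tB_{r_t}$, which by (S2) has variance $O\{R^{2m}/(nt^3)\}$. The inequality $r_t<R$ implies $t^{m-1}\ge h^m$, and hence $t\ge h^2$. This variance is therefore $O(R^{2m}h^{2m+d-6})=O(R^{2m+2})$.

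Altogether, the kink correction estimates $V-V_R$ with mean absolute error
$$O(r_*^mh^{-d\nu/2}\log n).\tag{S5}$$

### S4 The upper bound and Theorem 2

By (S1) and (S2), the linear term has bias $O(b^m)$ and variance $O\{1/(nb)\}$. Its error is thus $O(n^{-e_1})$. The error due to $V-V_R$ is $O(R^m)$ if $\eta=0$, and is given by (S5) otherwise. In both cases it is $O(n^{-e_3+C\nu})$. Together with (4) and Lemma 2, this proves the general upper bound in Theorem 1.

Suppose $d<4m-1-2/m$, which is equivalent to $e_1<e_2$. Since $4m-1-2/m\le2m^2-m$, we have $\eta=0$ and $e_3>e_1$. For small $\nu$, the ratio $R/b$ tends to zero polynomially. All errors except that of the linear term are then $O(n^{-e_1-c})$ for some $c>0$. Hence the risk is $O(n^{-e_1})$.

For Theorem 2, let $b$ denote the reduced bandwidth. The bias and the other errors are $o_p\{(nb)^{-1/2}\}$. The kernel $k_n$ is $O(1/b)$ and is supported on a set of volume $O(b)$.

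The parts of $k_n$ belonging to the two signs have disjoint supports. Up to sign, each part integrates to the sum over its cubes of $\int f(x,0)\,dx$. By (C4), the total over both parts is bounded below. The Cauchy–Schwarz inequality then gives $\|k_n\|_2^2\asymp1/b$.

Since $E(\tilde X^2\mid W)\ge B^{-2}$, Condition (C4) yields $\operatorname{var}\{k_n(W)Z\}\asymp1/b$. The third and fourth absolute moments of $k_n(W)Z$ are $O(b^{-2})$ and $O(b^{-3})$. As $nb\to\infty$, the Berry–Esseen and Chebyshev inequalities give uniform normality and the consistency of $\hat\sigma$. ∎

For the upper bound and the normal limit in Corollary 1, take $f$ supported in the interval and constant on its middle half. Then $\pi$ is a known affine function of the turning point.

### S5 The lower bounds

Set all other coefficients to zero. Choose a point where the target density is positive, and let $(x,u)$ now be Cartesian coordinates centered there. Start from a smooth, nonnegative, nondecreasing function of $u$ that equals $\alpha+u$ for $-3\alpha/4\le u\le1$. Every perturbation below lies in a fixed small neighborhood of the origin, has bounded $C^m$ norm, and has gradient $o(1)$. Thus (C3) holds.

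**The exponent $e_1$.** Add $b^m\varphi(x)\chi(u/b)$, with $b=n^{-1/(2m+1)}$ and a fixed nonnegative bump $\varphi$. This changes $\pi$, and for $d=1$ the turning point, by an amount of order $b^m$. With $N(0,1)$ errors, the Kullback–Leibler divergence is $O(nb^{2m+1})=O(1)$. Le Cam's two-point inequality gives risk $\gtrsim n^{-e_1}$. This also completes Corollary 1.

The other bounds use two priors $\Pi_0,\Pi_1$ that perturb $\theta$ independently in $\asymp h^{1-d}$ disjoint cubes of side $2h$ centered on $u=0$. The value of $h$ is specified in each case. Let $\mu=E_{\Pi_0}\beta$ and $\Delta=\beta-\mu$.

**LEMMA 4:** *Suppose $|\Delta|\le a\to0$ and $nh^da^2\lesssim1$. With $n'=2Bne^{a^2}$, define for each cube $Q$*
$$I_Q=\iint\exp\Big(n'\int_Q\Delta\Delta^*\Big)\,d(\Pi_1-\Pi_0)(\Delta)\,d(\Pi_1-\Pi_0)(\Delta^*).$$
*Suppose $\sum_QI_Q\to0$. If the two prior means of a functional differ by $D$, and its prior standard deviations are $o(D)$, then its minimax risk is $\gtrsim D$.*

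*Proof.* Observe a Poisson process of intensity $2Bn$ on $\mathbb D$, marked with signs $U_i$ of conditional mean $\Delta(W_i)$. Thinning produces $n$ points with density $q$, with probability tending to one. Draw $\mathbf X$ given $W$, and let $U'$ be an independent sign with mean $X_j/B$. Then $Y=X_j\mu(W)+BUU'$ is bounded and has conditional mean $X_j\beta(W)$. So it suffices to bound the risk in the Poisson experiment.

Relative to fair signs, the likelihood in $Q$ is $\prod_i\{1+U_i\Delta(W_i)\}$. Let $\bar L_0$ and $\bar L_1$ be its prior averages, and let $N_Q$ be the number of points in $Q$. Jensen's inequality and $\log(1+x)\ge x-x^2$ give $\bar L_0\ge e^{-a^2N_Q}$. The chi-squared divergence in $Q$ is therefore at most
$$E\{e^{a^2N_Q}(\bar L_1-\bar L_0)^2\}=\exp\{2Bn|Q|(e^{a^2}-1)\}\,I_Q\lesssim I_Q.$$
The cubes are independent, so the total variation distance between the mixtures tends to zero. By Chebyshev's inequality, an estimator with risk $o(D)$ would distinguish them. ∎

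**The exponent $e_2$.** We may assume $e_2<e_1$, which implies $d>2m-1$. Take $h=n^{-2/(4m+d+1)}/\log n$ and $\gamma=h^{m-1}$. In each cube, let $\varphi_1\ge0$ and $\varphi_2$ be fixed smooth bumps rescaled to the cube, with $\varphi_1>0$ at the center and $\varphi_2=1$ on the support of $\varphi_1$. For a sign $s$, put $\vartheta_s=u-sh^m\varphi_1$.

- Under $\Pi_0$, $\theta=\alpha+\vartheta_s$ with probability $1/2$.
- Under $\Pi_1$, $\theta=\alpha+\vartheta_s\{1-s\gamma\varphi_2/(1+s\gamma)\}$ with probability $(1+s\gamma)/2$.

The two priors give exactly the same mean of $\beta$. Where $\varphi_2=1$, the change of slope cancels the change of probability. Where $\varphi_1=0$, both means equal $u_+$.

The constant and linear terms of the exponential in $I_Q$ therefore vanish, and $I_Q\lesssim(nh^{2m+d})^2$. Hence $\sum_QI_Q\lesssim n^2h^{4m+d+1}\to0$.

The zero region in a cube depends only on $s$, and its mass differs by order $h^{m+d-1}$ between the two signs. Thus $D\asymp\gamma h^m=h^{2m-1}$. The standard deviations are $O(h^{m+(d-1)/2})=o(D)$. Lemma 4 gives $\mathcal R_n\ge n^{-e_2-o(1)}$.

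**The exponent $e_3$.** We may assume $e_3<e_1$. For a small $\nu>0$, put
$$h=n^{-1/(2m+d)},\qquad\delta=h^m,\qquad\lambda=h^{\eta+\nu},\qquad r=\lambda\delta.$$
In each cube, rescale $x$ to range over $[-1,1]^{d-1}$. Let $\varphi$ and $\phi$ be nonzero, nonnegative smooth bumps in $x$, with $\varphi=1$ on the support of $\phi$.

*Step 1: the priors.* Draw $\xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^{d-1}$ from a smooth, compactly supported density. Put $A_\xi(x)=\xi_0+\xi'^Tx$ and $\tau_\xi=\delta\varphi A_\xi$. Under $\Pi_0$,
$$\theta=\alpha+u-\tau_\xi(x)\chi(u/h).$$
Call the resulting coefficient $\beta_\xi$.

Fix a large integer $J$. Choose smooth $\psi_0,\dots,\psi_J$ supported in $(1,2)$ with $\int v^i\psi_l(v)\,dv=\mathcal I(i=l)$ for $i\le J$. Let $a(x)=cr^m\phi(x)$. Under $\Pi_1$, add to $\theta$ the function
$$P(x,v)=a(x)\chi(v/r)+\sum_{l=0}^Jb_l(x)\psi_l(v/r),\qquad v=u-\tau_\xi(x),$$
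$$b_l=-a\int_0^1v^l\chi(v)\,dv-\frac{(-1)^l\,a\,(a/r)^{l+1}}{(l+1)(l+2)}.$$
For small $c=c(J)$, its $C^m$ norm is at most one.

This addition moves the boundary by $a(x)$, so $D\asymp r^m$. The prior standard deviations are $O(h^{m+(d-1)/2})$. Since $m+(d-1)/2\ge(2m+d)e_1$, they are $o(D)$ for small $\nu$.

The change in $\beta$ is
$$\rho_\xi=(v+P)_+-v_+=r^m\rho_0(x,v/r).$$
The coefficients $b_l$ make the moments of $\rho_0(x,\cdot)$ of orders $0,\dots,J$ vanish.

*Step 2: two decay estimates.* On $v>0$, $\rho_0$ is a combination of fixed smooth functions of $v$, with coefficients smooth in $x$. On $v<0$, it equals $r^{1-m}(v+\bar a)_+$, where $\bar a=a/r$. This last piece has Fourier transform $r^{1-m}(1+i\omega\bar a-e^{i\omega\bar a})/\omega^2$. Together with the vanishing moments, this gives
$$|\partial_x^k\hat\rho_0(x,\omega)|\lesssim\min(|\omega|^{J+1},|\omega|^{|k|-1}),\qquad|k|\le J.\tag{S6}$$
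For $z=(z_0,z')\in\mathbb R^d$, define
$$H_1(z)=\iint\rho_0(x,v)\{v+A_z(x)\}_+\,dv\,dx,\qquad H_2(z)=\iint\rho_0(x,v)\,\rho_0\{x,v+A_z(x)\}\,dv\,dx.$$
As functions of the shift $A_z(x)$, the inner integrals have bounded support. Their Fourier transforms are $-\hat\rho_0(x,-\omega)/\omega^2$ and $|\hat\rho_0(x,\omega)|^2$.

Apply Fourier inversion and integrate by parts $J-1$ times in $x$. By (S6) the resulting integrals in $\omega$ converge, so $|H_i(z)|\lesssim(1+|z'|)^{1-J}$. Also, $H_i(z)=0$ when $|z_0|>C(1+|z'|)$. Therefore
$$|H_i(z)|\lesssim(1+|z|)^{1-J},\qquad\int\Psi(z)H_i(z/\lambda)\,dz=O(\lambda^J).\tag{S7}$$
The second estimate holds for every smooth $\Psi$ with bounded support and bounded derivatives. It follows by integrating first in $z_0$, since the inner integrals have vanishing moments up to order $J-2$.

*Step 3: the divergence.* Let $\xi,\xi^*$ be independent copies. Put $z=\xi-\xi^*$, $\Delta_\xi=\beta_\xi-\mu$ and $\kappa=n'h^{d-1}\delta^3\asymp h^{m-1}$. For fixed $x$, write $\tau=\tau_\xi(x)$ and $\tau^*=\tau_{\xi^*}(x)$. Direct integration gives
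$$\int(\beta_\xi-\beta_{\xi^*})^2du=(\tau-\tau^*)^2\Big(h\int_0^1\chi^2-\frac{\tau+\tau^*}2\Big)-\frac{|\tau-\tau^*|^3}6.$$
The first term is a polynomial in $(\xi,\xi^*)$. The second depends only on $z$, so averaging it over either argument gives a smooth function. Polarization therefore yields
$$\Gamma:=n'\langle\Delta_\xi,\Delta_{\xi^*}\rangle=\Gamma_0(\xi,\xi^*)+O(\kappa|z|^3),\tag{S8}$$
where $\Gamma_0$ and its derivatives of each order are bounded.

Let $P_1=n'\langle\rho_\xi,\Delta_{\xi^*}\rangle$, $P_2=n'\langle\Delta_\xi,\rho_{\xi^*}\rangle$ and $P_3=n'\langle\rho_\xi,\rho_{\xi^*}\rangle$. Then
$$P_1=\kappa\lambda^3r^{m-1}H_1(z/\lambda)+O(\lambda^J),\qquad P_3=\kappa\lambda^3r^{2m-2}H_2(z/\lambda).$$
The remainder in $P_1$ comes from subtracting $\mu$, and is bounded by (S7). The expression for $P_2$ is that for $P_1$ with $-z$ in place of $z$. Now
$$I_Q=E\big[e^\Gamma\{(e^{P_1}-1)(e^{P_2}-1)+e^{P_1+P_2}(e^{P_3}-1)\}\big]=E(e^\Gamma P_3)+O\{E(P_1^2+P_2^2+P_3^2)\}.$$
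The density of $z$ is bounded. Take $J>d+4$. By (S7), the last expectation is $O(\kappa^2\lambda^{d+6}r^{2m-2}+\lambda^J)$.

By (S7) again, $E(e^{\Gamma_0}P_3)=O(\l^J)$, where $\l=\lambda$. Replacing $\Gamma_0$ by $\Gamma$ costs, by (S8), at most a constant times
$$\kappa E(|z|^3|P_3|)\lesssim\kappa^2\lambda^{d+6}r^{2m-2}.$$
Summing over the cubes,
$$\sum_QI_Q\lesssim h^{2m^2-d-1}\lambda^{d+2m+4}+h^{1-d}\lambda^J.$$
The first term tends to zero by the definition of $\eta$, and the second does so for large $J$. Lemma 4 gives $\mathcal R_n\gtrsim h^{m(m+\eta+\nu)}$. As $\nu$ is arbitrarily small, Theorem 1 follows. ∎

### S6 Proof of Theorem 3

Start now from $\theta=u$. The two-point argument in S5 gives $\mathcal R_n^0\gtrsim n^{-e_1}$, so we may assume $m^2/(2m+d)<e_1$. Keep $h,\delta,\varphi,\phi$ from the last construction, and take $\lambda=h^\nu$ and $r=\lambda\delta$. In each cube, draw a scalar $\xi$ from a smooth, compactly supported density. Under $\Pi_i$, $i=0,1$, let
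$$\theta=u-\delta\xi\varphi(x)\chi(u/h)+(-1)^ir^m\phi(x)\chi(u/h)\cos\{(u-\delta\xi)/r\}.$$
For the same $\xi$, the two boundaries differ by $\{2+o(1)\}r^m\phi(x)$. So $D\asymp r^m$, and the prior standard deviations are $o(D)$ as before.

Here $\Delta$ is an affine function of $(\xi,\cos\omega,\sin\omega)$, with coefficient functions of size $O(\delta)$. The phase $\omega$ equals $\xi/\lambda$ under $\Pi_0$ and is shifted by half a period under $\Pi_1$. Since $nh^d\delta^2=1$, the exponential in $I_Q$ is a function of $(\xi,\omega)$ that has bounded derivatives of every order and is periodic in $\omega$, uniformly in $\Delta^*$.

Expand this function in a Fourier series in $\omega$. The constant mode cancels between the priors. The other modes contribute $O(\lambda^J)$ for every $J$, by repeated integration by parts in $\xi$. Thus $\sum_QI_Q\to0$, and Lemma 4 gives $\mathcal R_n^0\gtrsim h^{m(m+\nu)}$.

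Finally, $d>2m^2-1$ implies $\min(e_1,e_3)>m^2/(2m+d)$. The second inequality in Theorem 3 is equivalent to $e_2>m^2/(2m+d)$. The comparison now follows from Theorem 1. ∎
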